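\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sumn}{\sum_{i=1}^n}
\DeclareMathOperator{\var}{Var}

\title{A Reflection Proof of the Sharp Tangent Decoupling Inequalities for Variances and Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d_1,\dots,d_n$ be an adapted sequence of real, square-integrable random variables, and let $e_1,\dots,e_n$ be a decoupled tangent version of it. De la Pe\~na, Yao, Alemayehu and de la Pe\~na proved the sharp inequality
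\[
\E\Big(\sumn d_i\Big)^2\le 2\,\E\Big(\sumn e_i\Big)^2
\]
and its analogue for variances. We give a shorter proof. If $r_i$ is the reflection of $d_i$ about its conditional mean, then
\[
\E[d_id_j]+\E[r_ir_j]=2\,\E[e_ie_j]\qquad\text{for all } i,j.
\]
This takes one line to check for $i=j$ and one line for $i\ne j$. Summing over $i$ and $j$ gives both inequalities, with their exact remainders and their cases of equality.
\end{abstract}

\section{Introduction}

\subsection{Background of the inequalities}

Tangent decoupling compares a sum $S_n=\sumn d_i$ of dependent random variables with a sum $S_n'=\sumn e_i$ of conditionally independent ones that have the same one-step conditional laws (see Definition \ref{def:decoupled}). The theory is developed in Kwapie\'n and Woyczy\'nski (1989 \cite{KW}) and in the book of de la Pe\~na and Gin\'e (1999 \cite{dG}).

For randomly stopped sums of independent variables, a sharp comparison of second moments goes back to de la Pe\~na and Govindarajulu (1992 \cite{dGov}). Hitczenko (1994 \cite{H1}) found the best constant $2^{p-1}$ for $p$-th moments, $p\ge1$, when the summands are nonnegative. He also treated signed summands, with a constant that is not optimal \cite{H2}. Recently, de la Pe\~na, Yao, Alemayehu and de la Pe\~na (2025 \cite{dYAd}) showed that
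\begin{equation}\label{eq:intro}
\E S_n^2\le 2\,\E (S_n')^2
\end{equation}
for all real square-integrable summands, and that $2$ is the best constant. This is their main result, Theorem 3.1. From it they deduced a variance inequality and a refinement of \eqref{eq:intro} (their Theorems 3.3 and 3.4). Bou-Rabee and de la Pe\~na (2025 \cite{BdP}) applied it to Markov chains.

The proof in \cite{dYAd} is the simplest earlier one that we know. It splits $S_n$ into a martingale and a compensator and applies $(a+b)^2\le2a^2+2b^2$. It then evaluates the martingale term by orthogonality. Finally, it identifies the result with $2\,\E(S_n')^2$, a step that rests on the conditional variance decomposition of $S_n'$. For the variance inequality, the theorem is applied again to the centered sequences.

In this paper we work with two summands at a time. We pair each $d_i$ with its mirror image $r_i$, so that $d_i+r_i$ is twice the conditional mean. The moment $\E[e_ie_j]$ is then the average of $\E[d_id_j]$ and $\E[r_ir_j]$, directly from the definition of a decoupled sequence. No sum has to be decomposed, and neither the martingale isometry nor the conditional variance formula is needed. Pairing a variable with its reflection is the classical device of antithetic variates, due to Hammersley and Morton (1956 \cite{HM}). The use of the common conditional means of $d_i$ and $e_i$ follows \cite{dYAd}, and Remark \ref{rmk:relation} explains how the two proofs are related.

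Section \ref{sec:main} contains the whole proof of the three tangent decoupling inequalities of \cite{dYAd}. Section \ref{sec:stopped} illustrates the reflection on randomly stopped sums. The lower bound via complete decoupling in \cite{dYAd} is a separate statement, which we do not discuss.

\subsection{Definitions of decoupled and reflected sequences}

Throughout, $\{d_i\}_{i=1}^n$ and $\{e_i\}_{i=1}^n$ are real, square-integrable, and adapted to a filtration $\F_0\subset\F_1\subset\dots\subset\F_n$. We write $\Law(X\mid\G)$ for the conditional law of $X$ given a $\sigma$-algebra $\G$. The first definition is the hypothesis of \cite{dYAd}.

\begin{definition}\label{def:decoupled}
The sequence $\{e_i\}$ is a \textbf{decoupled} version of $\{d_i\}$ if there is a $\sigma$-algebra $\G$ such that $e_1,\dots,e_n$ are conditionally independent given $\G$ and
\[
\Law(d_i\mid\F_{i-1})=\Law(e_i\mid\F_{i-1})=\Law(e_i\mid\G)\quad\text{a.s.},\qquad 1\le i\le n.
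\]
\end{definition}

\begin{definition}\label{def:reflected}
The \textbf{reflected} sequence of $\{d_i\}$ is
\[
r_i:=2m_i-d_i,\qquad\text{where } m_i:=\E[d_i\mid\F_{i-1}].
\]
\end{definition}

The reflected sequence is again adapted and square-integrable. When $\{e_i\}$ is a decoupled version of $\{d_i\}$, the two definitions give
\begin{equation}\label{eq:means}
\E[d_i\mid\F_{i-1}]=\E[r_i\mid\F_{i-1}]=\E[e_i\mid\G]=m_i\quad\text{a.s.}
\end{equation}
In particular, the three sums
\[
S_n:=\sumn d_i,\qquad R_n:=\sumn r_i,\qquad S_n':=\sumn e_i
\]
have the same mean.

\section{Upper bounds for the variance and second moment via reflection}\label{sec:main}

\begin{theorem}[Reflection identity]\label{thm:identity}
Let $\{d_i\}_{i=1}^n$ be real, adapted and square-integrable, with decoupled version $\{e_i\}$ and reflected sequence $\{r_i\}$. Then
\begin{equation}\label{eq:identity}
\E S_n^2+\E R_n^2=2\,\E(S_n')^2 .
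\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:means}, $r_i^2-d_i^2=2m_i(r_i-d_i)$ has mean zero given $\F_{i-1}$. Since $d_i$ and $e_i$ have the same law,
\[
\E d_i^2+\E r_i^2=2\,\E e_i^2 .
\]
For $i<j$, the variables $d_i$ and $r_i$ are $\F_{j-1}$-measurable, while $e_i$ and $e_j$ are independent given $\G$. So \eqref{eq:means} gives
\[
\E[d_id_j]+\E[r_ir_j]=\E[(d_i+r_i)\,m_j]=2\,\E[m_im_j]=2\,\E[e_ie_j].
\]
Summing over all pairs $(i,j)$ gives \eqref{eq:identity}.
\end{proof}

Dropping the term that contains $R_n$, we obtain Theorems 3.1, 3.3 and 3.4 of \cite{dYAd}.

\begin{theorem}[Decoupling inequalities for the second moment and the variance]\label{thm:main}
Under the assumptions of Theorem \ref{thm:identity},
\begin{align}
\E S_n^2&\le 2\,\E(S_n')^2,\label{eq:second}\\
\var(S_n)&\le 2\var(S_n'),\label{eq:variance}\\
\E S_n^2&\le 2\,\E(S_n')^2-(\E S_n')^2.\label{eq:refined}
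\end{align}
Equality holds in \eqref{eq:second} if and only if $R_n=0$ a.s. In each of \eqref{eq:variance} and \eqref{eq:refined}, it holds if and only if $R_n$ is a.s.\ constant.
\end{theorem}

\begin{proof}
By \eqref{eq:identity} and $\E S_n=\E R_n=\E S_n'$, the right side minus the left side equals $\E R_n^2$ in \eqref{eq:second}, and equals $\var(R_n)$ in \eqref{eq:variance} and \eqref{eq:refined}.
\end{proof}

\begin{remark}[Sharpness]
The extremal example of \cite[Remark 3.5]{dYAd} is one in which the reflected terms cancel. Let $\xi,\xi'$ be i.i.d.\ with mean $0$ and variance $1$. Let $\F_0$ be trivial, $\F_1=\F_2=\sigma(\xi,\xi')$ and $\G=\sigma(\xi)$. Then $(e_1,e_2)=(\xi',\xi)$ is a decoupled version of $(d_1,d_2)=(\xi,\xi)$, and $(r_1,r_2)=(-\xi,\xi)$. Hence $R_2=0$, and each of \eqref{eq:second}--\eqref{eq:refined} reads $4=4$. So the constant $2$ cannot be lowered in any of them.

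The same cancellation explains an observation in \cite[Section 5]{BdP}. For the stationary Gaussian autoregression $d_i=X_i=aX_{i-1}+\xi_i$, inequality \eqref{eq:variance} is asymptotically an equality when $a=1/2$. For this value of $a$ we have $r_i=X_{i-1}-X_i$. Thus $R_n=X_0-X_n$ has bounded variance, while $\var(S_n)$ grows linearly in $n$.
\end{remark}

\begin{remark}[Relation to the original proof]\label{rmk:relation}
Let $A_n=\sumn m_i$ and $M_n=S_n-A_n$ be the compensator and the martingale used in \cite{dYAd}. Then $R_n=A_n-M_n$, so $R_n^2$ is exactly what is lost there in the step $(A_n+M_n)^2\le2A_n^2+2M_n^2$. Thus \eqref{eq:identity} can also be recovered from the computations of \cite{dYAd} and the parallelogram law. The simplification is that, once this square is kept and expanded term by term, the computations of $\E M_n^2$ and $\E(S_n')^2$ (equations (3.4) and (3.6) of \cite{dYAd}) are no longer needed.
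\end{remark}

\section{Reflecting randomly stopped sums}\label{sec:stopped}

For a random walk, reflection is about the line of mean drift. This gives the bound of \cite[Theorem 4.1]{dYAd} together with its remainder. We include it only as an illustration, since \eqref{eq:stopped} also follows from Wald's first and second identities (see \cite{CRT}) and the parallelogram law.

\begin{theorem}
Let $W_n=\sumn X_i$, where the $X_i$ are i.i.d.\ with mean $\mu$ and variance $\sigma^2<\infty$. Let $\tau$ be a stopping time for their natural filtration, with $\E\tau^2<\infty$. Then
\begin{equation}\label{eq:stopped}
\E W_\tau^2+\var(2\mu\tau-W_\tau)=2\mu^2\,\E\tau^2+2\sigma^2\,\E\tau-\mu^2(\E\tau)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\{X_i'\}$ be an independent copy of $\{X_i\}$, with partial sums $W_n'$. Put $\F_i=\sigma(X_k,X_k':k\le i)$ and $\G=\sigma(X_k:k\ge1)$. The event $\{\tau\ge i\}$ lies in both $\F_{i-1}$ and $\G$. Hence $e_i=X_i'\one_{\{\tau\ge i\}}$ is a decoupled version of $d_i=X_i\one_{\{\tau\ge i\}}$, and $r_i=(2\mu-X_i)\one_{\{\tau\ge i\}}$. As $n\to\infty$, almost surely
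\[
S_n\to W_\tau,\qquad R_n\to2\mu\tau-W_\tau,\qquad S_n'\to W_\tau'.
\]
The last limit also holds in $L^2$, because conditioning on $\tau$ gives
\[
\E(W_\tau'-S_n')^2=\sigma^2\,\E(\tau-n)^++\mu^2\,\E\big[((\tau-n)^+)^2\big]\longrightarrow0 .
\]
Applying \eqref{eq:identity} to the indices $k<i\le n$ shows that $\{S_n\}$ and $\{R_n\}$ are Cauchy in $L^2$, so the first two limits hold in $L^2$ as well. We may therefore let $n\to\infty$ in
\[
\E S_n^2+\var(R_n)=2\,\E(S_n')^2-(\E S_n')^2 .
\]
Since $\E W_\tau'=\mu\,\E\tau$ and $\E(W_\tau')^2=\mu^2\,\E\tau^2+\sigma^2\,\E\tau$, this gives \eqref{eq:stopped}.
\end{proof}

\section{Concluding Remarks}

The reflection identity gives the constant $2$ a direct meaning. Toss one fair coin, independently of everything else. Keep the sequence $\{d_i\}$ on heads, and replace it by $\{r_i\}$ on tails. By the proof of Theorem \ref{thm:identity}, the resulting sequence has the same means and covariances as $\{e_i\}$. The decoupling inequality \eqref{eq:second} comes from discarding the contribution of tails, and $2$ is the reciprocal of the probability of heads. This matching concerns moments of order at most two, and we make no claim about the best constants for other moments.

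\end{document}
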